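# Linear classifiers are nearly optimal when each hidden variable has ω(k log²(1/opt)) effects, and this is tight

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sources in which a class label drives $k$ conditionally independent hidden variables, each of which has an effect of size $\beta$ on at least $m$ observed variables. Let opt be the Bayes error rate. Bshouty and Long showed that $m=\omega(k\log^2(k/\mathrm{opt})\log(1/\mathrm{opt})/\beta^2)$ suffices for a linear classifier to have error $\mathrm{opt}+o(\mathrm{opt})$, and asked for the best dependence on opt. We show that $m=\omega(k\log^2(1/\mathrm{opt})/\beta^2)$ suffices, and that no constant multiple of $k\log^2(1/\mathrm{opt})/\beta^2$ does. More generally, the value of $m$ needed to guarantee error $(1+\epsilon)\mathrm{opt}$ is
$$\Theta\left(\frac{k}{\epsilon^2\beta^2}\log^2\frac1{\epsilon\,\mathrm{opt}}\right),$$
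provided that $\beta\le1/2$, opt is below an absolute constant, and $k$ is at least of order $\log(1/\epsilon)+\log\log(1/\mathrm{opt})$. We also improve the known guarantee on the hinge loss.

**Keywords** Learning theory · Bayes error · Linear classification · Hidden variables · Lower bounds

## 1 Introduction

Features often come in groups that rise and fall together. The words belonging to one topic are an example, as are the genes belonging to one pathway. A simple model gives each group a hidden variable, which depends on the class and in turn governs the features of the group. The best classifier for such a source is usually nonlinear, and yet linear classifiers are successful on data of this kind.

Bshouty and Long (2012) offered an explanation. They proved that if each of $k$ hidden variables has an effect of size $\beta$ on
$$m=\omega\left(\frac{k\log^2(k/\mathrm{opt})\log(1/\mathrm{opt})}{\beta^2}\right)\tag{1}$$
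observed variables, then some linear classifier has error $\mathrm{opt}+o(\mathrm{opt})$. They gave no lower bound on $m$, and left open how it should depend on opt.

In this paper, we answer that question. We replace (1) by $m=\omega(k\log^2(1/\mathrm{opt})/\beta^2)$, which saves a factor of at least $\log(k/\mathrm{opt})$, and we prove that no further saving is possible. For a target error of $(1+\epsilon)\mathrm{opt}$, our upper and lower bounds agree up to a constant factor in $k$, $\beta$, $\epsilon$ and opt simultaneously. The lower bound applies to every linear classifier, however it is found.

The upper bound starts, as that of Bshouty and Long does, by substituting a linear estimate for each hidden variable in the log-odds of the class. We first clip the terms of the log-odds, and show that the clipping level need not grow with $k$. We then compare the cost of estimation noise with the Bayes error separately at each value of the hidden variables.

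For the lower bound, the idea is to force many large weights. We build a "ladder" of hidden variables on which an accurate linear classifier must double its weights at every step, starting from the standard deviation of its own noise. We add $\Omega(k)$ "flags", each of which reveals the class on the occasions when it is active. Many flags must receive weights comparable to the top of the ladder, and these weights create too much noise unless $m$ is large. The main difficulty is to tie the flags to the ladder when $\epsilon$ is much larger than opt. We do this with nine more variables, arranged in a magic square.

## 2 Definitions

### 2.1 The source

In a *hidden variable model*, the label $Y$, the hidden variables $\mathbf H=(H_1,\dots,H_k)$ and the observed variables $\mathbf X=(X_{ij})$ take values in $\{-1,1\}$. The $H_i$ are independent given $Y$. Given $(Y,\mathbf H)$, the $X_{ij}$ are independent, and the distribution of $X_{ij}$ depends only on $H_i$.

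**Definition 1** ($\beta$-effect; Bshouty and Long 2012) $H_i$ *$\beta$-affects* $X_{ij}$ if
$$\Pr(X_{ij}=1\mid H_i=1)-\Pr(X_{ij}=1\mid H_i=-1)>\beta.$$

A *linear classifier* is the sign of an affine function of $\mathbf X$, with either convention at zero. We write $\mathrm{er}(f)=\Pr(f(\mathbf X)\ne Y)$, and opt for its minimum over all classifiers. In indices, we abbreviate $\pm1$ to $\pm$. Let
$$P_y(\mathbf h)=\Pr(Y=y,\mathbf H=\mathbf h),\qquad p(\mathbf h)=\min_yP_y(\mathbf h),\qquad \mathrm{opt}_H=\sum_{\mathbf h}p(\mathbf h),$$
and let $y(\mathbf h)$ be a label maximizing $P_y(\mathbf h)$. We ignore values of $\mathbf h$ that have probability zero.

**Lemma 1** *For every classifier $f$ and every $\mathbf h$,*
$$\Pr(f(\mathbf X)\ne Y,\ \mathbf H=\mathbf h)=p(\mathbf h)+|P_+(\mathbf h)-P_-(\mathbf h)|\,\Pr(f(\mathbf X)\ne y(\mathbf h)\mid\mathbf H=\mathbf h).$$
*In particular, $\mathrm{opt}_H\le\mathrm{opt}$.*

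*Proof* Split according to the value of $f(\mathbf X)$, and use the independence of $\mathbf X$ and $Y$ given $\mathbf H$. □

### 2.2 Probability tools

In the next two lemmas, the $U_j$ are independent $\{-1,1\}$-valued random variables, the $c_j$ are real, and $Z=\sum_jc_j(U_j-\mathbf EU_j)$.

**Lemma 2** (Hoeffding 1963) *If $s>0$ and $\sum_jc_j^2\le s^2$, then $\mathbf Ee^{tZ}\le e^{t^2s^2/2}$ for all real $t$, and $\Pr(Z\le-t)\le e^{-t^2/(2s^2)}$ for all $t\ge0$.*

The second is a standard application of the fourth moment method.

**Lemma 3** *If $(\mathbf EU_j)^2\le1/3$ for all $j$, and $Z$ has standard deviation $s>0$, then $\Pr(Z<-s/8)\ge1/40$.*

*Proof* If $\mathbf EU_j=b$, then $\mathbf E(U_j-b)^4=(1-b^2)(1+3b^2)\le3(1-b^2)^2$. Expanding $Z^4$ therefore gives $\mathbf EZ^4\le3s^4$. By Hölder's inequality, $s^2\le(\mathbf E|Z|)^{2/3}(\mathbf EZ^4)^{1/3}$, so $\mathbf E|Z|\ge s/\sqrt3$. Using $\mathbf EZ=0$ and then Cauchy–Schwarz,
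$$\frac{s}{\sqrt{12}}\le\mathbf E\max\{-Z,0\}\le\frac s8+s\sqrt{\Pr(Z<-s/8)}.$$
Finally, $(1/\sqrt{12}-1/8)^2>1/40$. □

## 3 Linear approximation

Our main theorem has two matching parts.

**Theorem 1** *Let $0<\epsilon\le1$.*

*(a) Suppose that a hidden variable model has $\mathrm{opt}>0$, and that, for some $\beta>0$, each of its $k$ hidden variables $\beta$-affects at least*
$$m\ge\frac{64k}{\epsilon^2\beta^2}\ln^2\frac{10}{\epsilon\,\mathrm{opt}}$$
*observed variables. Then some linear classifier $f$ has $\mathrm{er}(f)\le(1+\epsilon)\mathrm{opt}$.*

*(b) There are absolute constants $c,\eta_0>0$ for which the following holds. Let $0<\beta\le1/2$, $0<\eta\le\eta_0$ and $\Lambda=\ln\frac1{\epsilon\eta}$, and let $k\ge8\log_2(\Lambda/\epsilon)$ be an integer. There is a model with $\mathrm{opt}=\eta$ and with $k$ hidden variables, each of which $\beta$-affects*
$$m\ge\frac{ck}{\epsilon^2\beta^2}\ln^2\frac1{\epsilon\,\mathrm{opt}}$$
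*observed variables, in which every linear classifier $f$ has $\mathrm{er}(f)>(1+\epsilon)\mathrm{opt}$.*

For comparison with (1), we record the asymptotic form.

**Corollary 1** *If $m=\omega(k\ln^2(1/\mathrm{opt})/\beta^2)$, then some linear classifier has error $\mathrm{opt}+o(\mathrm{opt})$. For no constant $\rho$ does $m\ge\rho k\ln^2(1/\mathrm{opt})/\beta^2$ imply this conclusion, even as $\mathrm{opt}\to0$.*

*Proof* Let $L=\ln(1/\mathrm{opt})\ge\ln2$. If $m=\rho kL^2/\beta^2$ with $\rho\to\infty$, take $\epsilon=\rho^{-1/3}$. The requirement in (a) is then $O(\rho^{2/3}\ln^2\rho)\,kL^2/\beta^2$, which is eventually below $m$. If $\rho>0$ is fixed, apply (b) with $\epsilon=\min\{1,\sqrt{c/\rho}\}$ and $\eta\to0$. □

We prove (a) here, and (b) in Sect. 5. If a class has probability zero, a constant classifier is perfect, so assume that $\pi_y=\Pr(Y=y)>0$ for both $y$. Put
$$p_i^y(a)=\Pr(H_i=a\mid Y=y),\qquad\lambda_0=\ln\frac{\pi_+}{\pi_-},\qquad\lambda_i(a)=\ln\frac{p_i^+(a)}{p_i^-(a)}\in[-\infty,\infty],$$
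with $\ln(0/0)=0$.

**Definition 2** (Clipped log-odds) Given $T\ge2\ln4$, let $\bar\lambda_i(a)$ be the point of $[-T,T]$ nearest to $\lambda_i(a)$, and define $g$, $w_0$ and $\mathbf w$ by
$$g(\mathbf h)=\lambda_0+\sum_i\bar\lambda_i(h_i)=w_0+\mathbf w\cdot\mathbf h.$$
Call $a$ *extreme for $i$* if $|\lambda_i(a)|>T$. Let $\mathcal E$ be the set of all $\mathbf h$ with an extreme coordinate.

Note that $|w_i|\le T$ for $i\ge1$, and that $g(\mathbf h)=\ln(P_+(\mathbf h)/P_-(\mathbf h))$ for $\mathbf h\notin\mathcal E$. Our first step bounds the harm done by clipping, with no dependence on $k$.

**Lemma 4** $\mathbf E\big(1_{\mathbf H\in\mathcal E}\,e^{-Yg(\mathbf H)/2}\big)\le4e^{-T/2}$.

*Proof* Let $\theta=2e^{-T/2}\le1/2$, and let $r_i\in[0,1]$ be the sum of $(p_i^+(a)+p_i^-(a))/2$ over the values $a$ that are extreme for $i$. Fix $y$, and consider
$$\sum_ap_i^y(a)e^{-y\bar\lambda_i(a)/2}.\tag{2}$$
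A value that is not extreme contributes $\sqrt{p_i^+(a)p_i^-(a)}\le(p_i^+(a)+p_i^-(a))/2$. Together, such values contribute at most $1-r_i$.

If $y\lambda_i(a)>T$, the contribution is $p_i^y(a)e^{-T/2}$. If $y\lambda_i(a)<-T$, it is $p_i^y(a)e^{T/2}\le p_i^{-y}(a)e^{-T/2}$. Thus the extreme values contribute at most $\theta r_i$, and (2) is at most $1-r_i/2$.

A union bound over the extreme coordinate, together with conditional independence, gives
$$\mathbf E\Big(1_{\mathbf H\in\mathcal E}\prod_ie^{-y\bar\lambda_i(H_i)/2}\ \Big|\ Y=y\Big)\le2\theta\sum_i\frac{r_i}2\prod_{j\ne i}\Big(1-\frac{r_j}2\Big)\le2\theta,$$
since the last sum is the probability that exactly one of $k$ independent events occurs. Multiply by $\pi_ye^{-y\lambda_0/2}=\sqrt{\pi_+\pi_-}\le1/2$ and sum over $y$. □

We estimate the hidden variables in the manner of Bshouty and Long.

**Definition 3** ($\hat H_i$ and $V$) Let $\bar X_i$ be the average of $m$ variables that $H_i$ $\beta$-affects, and let $e_i^\pm=\mathbf E(\bar X_i\mid H_i=\pm1)$. Put
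$$\hat H_i=\frac{2\bar X_i-e_i^+-e_i^-}{e_i^+-e_i^-},\qquad V=w_0+\sum_iw_i\hat H_i.$$

The score $V$ is affine in $\mathbf X$, and $\mathbf E(V\mid Y,\mathbf H)=g(\mathbf H)$. Since $e_i^+-e_i^->2\beta$, each chosen $X_{ij}$ has a coefficient of magnitude at most $|w_i|/(m\beta)$. So, given $(Y,\mathbf H)$, Lemma 2 applies to $\pm(V-g(\mathbf H))$ whenever
$$s^2\ge\frac{\|\mathbf w\|_2^2}{m\beta^2}.\tag{3}$$

**Lemma 5** *Let $\epsilon,\delta\in(0,1]$ and $T=2\ln(5/\delta)$. If $m\ge4\|\mathbf w\|_2^2/(\epsilon^2\beta^2)$, then $f=\mathrm{sign}(V)$ satisfies*
$$\mathrm{er}(f)\le(1+\epsilon)\,\mathrm{opt}_H+\delta.$$

*Proof* Inequality (3) holds with $s=\epsilon/2$. A mistake implies $e^{-YV/2}\ge1$, so Lemmas 2 and 4 give
$$\Pr(f(\mathbf X)\ne Y,\ \mathbf H\in\mathcal E)\le e^{s^2/8}\cdot4e^{-T/2}\le\delta.$$
Now let $\mathbf h\notin\mathcal E$ and $t=|g(\mathbf h)|$. Then $|P_+(\mathbf h)-P_-(\mathbf h)|=(e^t-1)p(\mathbf h)$, and Lemmas 1 and 2 give
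$$\Pr(f(\mathbf X)\ne Y,\ \mathbf H=\mathbf h)\le p(\mathbf h)\left(1+(e^t-1)e^{-t^2/(2s^2)}\right).$$
Write $t=su$. Using $e^t-1\le te^t$, $s\le1/2$ and $u\le e^{u-1}$,
$$(e^t-1)e^{-t^2/(2s^2)}\le s\,e^{3u/2-u^2/2-1}\le s\,e^{1/8}\le\epsilon.$$
Summing over $\mathbf h\notin\mathcal E$ finishes the proof. □

*Proof of Theorem 1(a)* Apply Lemma 5 with $\epsilon/2$ in place of $\epsilon$ and with $\delta=\epsilon\,\mathrm{opt}/2$. Use $\|\mathbf w\|_2^2\le kT^2$ and $\mathrm{opt}_H\le\mathrm{opt}$. □

The factor $k$ disappears if the hidden variables treat the two classes symmetrically. Theorem 2 of Bshouty and Long shows that $m=\omega(\log^2(1/\mathrm{opt})/\beta^2)$ suffices when all of them have the same accuracy $1/2+\alpha$, with $0<\alpha<1/4$. We obtain that bound for arbitrary accuracies, and save a logarithm in their case.

**Theorem 2** *Suppose that $\Pr(H_i=y\mid Y=y)=1/2+\alpha_i$ for all $i$ and $y$, that $\mathrm{opt}>0$, and that $0<\epsilon\le1$. Let $\Lambda=\ln\frac1{\epsilon\,\mathrm{opt}}$. For an absolute constant $C$, the conclusion of Theorem 1(a) holds when $m\ge C\Lambda^2/(\epsilon^2\beta^2)$. If all $|\alpha_i|\le1/4$, it holds when $m\ge C\Lambda/(\epsilon^2\beta^2)$.*

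*Proof* Let $\delta=\epsilon\,\mathrm{opt}/2$, $T=2\ln(5/\delta)$, and
$$b_i=\sum_a\sqrt{p_i^+(a)p_i^-(a)}=\frac1{\cosh(\lambda_i(1)/2)}.$$
Let $k'$ be the least index with $\prod_{i\le k'}b_i\le\delta$, or $k$ if there is none. Keep only the first $k'$ hidden variables and their children. The reduced model still has $\mathrm{opt}_H$ at most the original opt. Indeed, either nothing was removed, or $\mathrm{opt}_H\le\sum_{\mathbf h}\sqrt{P_+(\mathbf h)P_-(\mathbf h)}\le\prod_{i\le k'}b_i\le\delta$.

Here $|w_i|=\min\{|\lambda_i(1)|,T\}$. Let $U=\max\{1,\max_{i\ge1}|w_i|\}$. Since $\ln\cosh(t/2)=\Omega(\min\{t,t^2\})$ for $t\ge0$, we have $w_i^2=O(U\ln(1/b_i))$. Also $\sum_{i<k'}\ln(1/b_i)\le\ln(1/\delta)$, so $\|\mathbf w\|_2^2\le U^2+O(U\Lambda)$. In general $U=O(\Lambda)$, and $U\le\ln3$ if all $|\alpha_i|\le1/4$. Apply Lemma 5 with $\epsilon/2$. □

## 4 A hinge loss bound

Let $\ell(z)=\max\{1-z,0\}$. Theorem 3 of Bshouty and Long gives expected hinge loss $O(\mathrm{opt}\log(1/\mathrm{opt}))$ when $m=\Omega\big(k\ln^2(k/(\beta\,\mathrm{opt}))/(\beta^2\mathrm{opt}^2)\big)$. The score $V$ removes the factor $1/\mathrm{opt}^2$ from the hypothesis, and rescaling it also reduces the loss.

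**Theorem 3** *Suppose that $0<\mathrm{opt}\le e^{-8}$, and that each hidden variable $\beta$-affects at least $m\ge4k\ln^2(4/\mathrm{opt})/\beta^2$ observed variables. Then some affine function $V'$ of $\mathbf X$ has*
$$\mathbf E\,\ell(YV')=O\left(\mathrm{opt}\,\frac{\log(1/\mathrm{opt})}{\log\log(1/\mathrm{opt})}\right).$$

*Proof* Take $T=2\ln(4/\mathrm{opt})$, so that (3) holds with $s=1$. Let $L=\ln(1/\mathrm{opt})$, $J=\frac12\ln L\ge1$ and $V'=V/J$. We have
$$\ell(z/J)\le\max\{J-z,0\}\le\min\{e^{J-z-1},\ 2e^{(J-z)/2-1}\}.$$
By Lemmas 2 and 4, the event $\mathbf H\in\mathcal E$ contributes at most $2e^{J/2-7/8}\,\mathrm{opt}\le e^J\mathrm{opt}$ to the expected loss.

Let $\mathbf h\notin\mathcal E$, $t=|g(\mathbf h)|$ and $p=p(\mathbf h)$. By Lemma 2, the label $y(\mathbf h)$ contributes at most $pe^t\cdot e^{J-t-1/2}\le pe^J$. The other label contributes at most $p(1+(t+1)/J)$, because $V$ has conditional variance at most 1. Now use $t+1\le L+e^{t-L}$, together with $\sum_{\mathbf h\notin\mathcal E}p\le\mathrm{opt}$ and $\sum_{\mathbf h\notin\mathcal E}pe^t\le1$. The expected loss is at most
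$$\mathrm{opt}\left(2e^J+1+\frac{L+1}J\right)=O\left(\mathrm{opt}\,\frac L{\ln L}\right).\qquad\square$$

## 5 The bound on m is tight

In this section we prove Theorem 1(b). The notation of the proofs in Sects. 3 and 4 is not used here, and we make no attempt to optimize constants.

Call $H_i$ *active* if it equals 1, and identify a value of $\mathbf H$ with its set $z$ of active variables. A function of sets is *affine* if it has the form $g(z)=g(\emptyset)+\sum_{i\in z}g_i$. The source has up to three groups of hidden variables: a switch, a ladder and flags.

### 5.1 The switch

The switch consists of nine variables, viewed as the cells of a $3\times3$ grid. Its rows $R_1,R_2,R_3$ and columns $C_1,C_2,C_3$ are called *lines*. Every affine function $g$ satisfies
$$g(R_1)+g(R_2)+g(R_3)=g(C_1)+g(C_2)+g(C_3).\tag{4}$$
The next lemma lets us prescribe the class masses on the lines, subject only to (4), while the other states add little to the Bayes error. It uses a magic square in which only the lines attain the magic sum, a device from threshold logic (see Taylor and Zwicker 1995).

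**Lemma 6** *There is an absolute constant $K\ge1$ with the following property. Let $a_+$ and $a_-$ be functions from the six lines to $[0,\Gamma]$, each satisfying (4). They extend to affine functions on all sets $u$ of cells, in such a way that $|a_\pm(u)|\le K\Gamma$ for every $u$, and $\min_ya_y(u)\le0$ whenever $u$ is not a line.*

*Proof* For a $3\times3$ matrix $Q$, let $Q(u)$ be the sum of its entries in $u$. Consider the affine space of real matrices whose line sums all equal 1.

Suppose that $Q(u)=1$ throughout this space. The constant matrix shows that $|u|=3$. The permutation matrices show that any two cells of $u$ share a row or a column. Hence $u$ is a line. A real affine space is not a finite union of proper affine subspaces, so we can fix a matrix $Q$ in the space, and $\Delta>0$, such that $|Q(u)-1|\ge\Delta$ whenever $u$ is not a line.

Define matrices $T^y$ by
$$T^y_{ij}=\frac{a_y(R_i)+a_y(C_j)}3-\frac19\sum_{l=1}^3a_y(R_l).$$
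By (4), $T^y(u)=a_y(u)$ for every line $u$. Also $|T^y(u)|\le9\Gamma$ for all $u$. The required extension is
$$a_y(u)=T^y(u)+y\,\frac{9\Gamma}{\Delta}\,(Q(u)-1).\qquad\square$$

### 5.2 The ladder

Fix the absolute constants
$$B=e^{73},\qquad A=480B,\qquad\gamma=\frac1{160K},\qquad c=\frac{\gamma^2}{2^{19}A^2},$$
and put $W=\gamma\Lambda$. Since $\Lambda\ge\ln(1/\eta)$, we can choose $\eta_0$ so small that $\eta\le\eta_0$ implies
$$W\ge512A,\qquad c\Lambda^2/2\ge\Lambda+1,\qquad 2^{10}e^{72+A}\le\eta^{-1/2}.\tag{5}$$
Let $n$ be the integer for which
$$\frac W{8A\epsilon}<2^n\le\frac W{4A\epsilon}.\tag{6}$$
In particular, $2^n>64/\epsilon$.

We distinguish two cases. In **Case I**, $\epsilon\le\eta$, and we set $\kappa=1$. In **Case II**, $\epsilon>\eta$, and we set $\kappa=0$.

**Definition 4** (Ladder) The ladder has a variable $(j,\sigma,t)$ for each level $0\le j\le n$, sign $\sigma\in\{-1,1\}$ and copy $t\in\{1,2\}$. With $w_{-1}=0$, put
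$$d_j=A\epsilon2^{j/2},\qquad w_j=2w_{j-1}+d_j,\qquad r_j=2^{-j/12}e^{-\kappa w_j}.$$
For a set $x$ of ladder variables, let
$$r(x)=\prod_{(j,\sigma,t)\in x}r_j,\qquad w(x)=\sum_{(j,\sigma,t)\in x}\sigma w_j,\qquad M_y(x)=r(x)e^{yw(x)}.$$
Let $D=\sum_xM_y(x)$, which by symmetry does not depend on $y$.

Solving the recurrence and using (6),
$$w_j\le4A\epsilon2^j\le2^{j-n}W,\qquad\sum_jw_j\le2W,\qquad|w(x)|\le4W.\tag{7}$$

**Definition 5** (Test sets and $x^*$) The *test sets* are $x_{0,\sigma,t}=\{(0,\sigma,t)\}$ and, for $1\le j\le n$,
$$x_{j,\sigma,t}=\{(j,\sigma,t),\ (j-1,-\sigma,1),\ (j-1,-\sigma,2)\}.$$
Also let $x^*=\{(n,+,1),\ (n-1,+,1),\ (n-1,+,2)\}$.

An affine function that separates the test sets must be large at $x^*$.

**Lemma 7** *Let $g$ be affine and $\tau\ge0$. If $\sigma g(x_{j,\sigma,t})>\tau$ for all $j,\sigma,t$, then $g(x^*)>2^{n+1}\tau$.*

*Proof* Put $\theta=g(\emptyset)$ and $\nu_{j,\sigma}=\min_t\sigma g_{(j,\sigma,t)}$. The hypothesis gives
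$$\sigma\theta+\nu_{0,\sigma}>\tau,\qquad\sigma\theta+\nu_{j,\sigma}>2\nu_{j-1,-\sigma}\quad(j\ge1).$$
Summing over $\sigma$ cancels $\theta$, so by induction $\nu_{j,+}+\nu_{j,-}>2^{j+1}\tau$. Therefore
$$g(x^*)\ge\theta+\nu_{n,+}+2\nu_{n-1,+}>2\nu_{n-1,-}+2\nu_{n-1,+}>2^{n+1}\tau.\qquad\square$$

Next we show that each test set is costly to misclassify, although the ladder's contribution to the Bayes error stays bounded as $n$ grows.

**Lemma 8** *The ladder has the following properties.*

*(i) $1\le\sum_x\min_yM_y(x)\le e^{72}$.*

*(ii) $D\ge1$. In Case I, $D\le e^{72}$, and in Case II, $D\le e^{5W}$.*

*(iii) $M_\sigma(x_{j,\sigma,t})-M_{-\sigma}(x_{j,\sigma,t})\ge A\epsilon$ for all $j,\sigma,t$.*

*(iv) $M_y(x^*)\ge\epsilon^{1/4}e^{-5W}$ for both $y$. In Case I, this is at least $\epsilon$.*

*Proof* The empty set gives the lower bounds in (i) and (ii). Since $4\sum_{j\ge0}2^{-j/12}<72$,
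$$\sum_x\min_yM_y(x)\le\sum_xr(x)=\prod_j(1+r_j)^4\le e^{72}.$$
Similarly, by (7),
$$D=\prod_j(1+r_je^{w_j})^2(1+r_je^{-w_j})^2\le e^{72+4(1-\kappa)W}.$$
As $W\ge72$, this proves (i) and (ii).

For $x=x_{j,\sigma,t}$ we have $w(x)=\sigma d_j$ and $r(x)\ge2^{-j/4}e^{-2\kappa w_j}$. Hence
$$M_\sigma(x)-M_{-\sigma}(x)=2r(x)\sinh d_j\ge2A\epsilon\,2^{j/4}e^{-2\kappa w_j}.$$
This proves (iii) in Case II. In Case I, $\Lambda\le2\ln(1/\epsilon)\le2n\ln2$. Since $2^{j-n}\le(j+1)/(n+1)$, (7) gives
$$2w_j\le4\gamma(j+1)\ln2\le\tfrac14(j+1)\ln2.$$
So $2^{j/4}e^{-2w_j}\ge2^{-1/4}$, and (iii) follows again.

Finally, $r(x^*)\ge2^{-n/4}e^{-2W}$ and $|w(x^*)|\le2W$, while (6) gives $2^n\le e^W/\epsilon$. These imply the first claim in (iv). In Case I, $5W\le10\gamma\ln(1/\epsilon)\le\frac34\ln(1/\epsilon)$, which gives the second. □

### 5.3 The source

We use the ladder in both cases, and the switch only in Case II. By (6), $n+4\le\log_2(\Lambda/\epsilon)\le k/8$, so these two groups contain at most $4n+13\le k/2-3$ variables. The remaining hidden variables are *flags*. Divide them into $q_+\ge k/4$ flags of sign $+1$ and $q_-\ge k/4$ flags of sign $-1$.

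Let $\zeta\ge A$ be a parameter. For a set $\varphi$ of flags, put $\Phi_y(\varphi)=(\zeta/q_y)^{|\varphi|}$ if all flags in $\varphi$ have sign $y$, and $\Phi_y(\varphi)=0$ otherwise. If $z$ has switch part $u$, ladder part $x$ and flag part $\varphi$, define
$$F_y(z)=\begin{cases}M_y(x)\,\Phi_y(\varphi)&\text{in Case I,}\\ e^{a_y(u)}\mu_y(x)\,\Phi_y(\varphi)&\text{in Case II.}\end{cases}$$
Here $\mu_y=M_y/D$ is a probability distribution. The functions $a_\pm$ come from Lemma 6, with $G=20W$, $\Gamma=2G$ and the following values.

| | $R_1$ | $R_2$ | $R_3$ | $C_1$ | $C_2$ | $C_3$ |
|---|---|---|---|---|---|---|
| $a_+$ | $0$ | $G$ | $\ln D$ | $0$ | $G+\ln D$ | $0$ |
| $a_-$ | $2G-\ln D$ | $0$ | $\ln D$ | $G$ | $0$ | $G$ |

Both functions satisfy (4), and these values lie in $[0,\Gamma]$ by Lemma 8(ii).

Set $P_y(z)=F_y(z)/N$, where $N=\sum_{y,z}F_y(z)$. For each $y$, the function $F_y$ is a positive constant times a product with one factor for each active variable. So the hidden variables are independent given $Y$.

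Let $b=9\beta/8$, so that $b>\beta$ and $b^2<1/3$. Give each $H_i$ exactly
$$m=\left\lfloor\frac{k4^n}{4096\beta^2}\right\rfloor\tag{8}$$
children, each independently equal to $H_i$ with probability $(1+b)/2$. Then $H_i$ $\beta$-affects all of them. Since $2^n>64$, rounding in (8) loses at most a factor of 2. Thus (6) gives $m\ge ck\Lambda^2/(\epsilon^2\beta^2)$, as required.

**Lemma 9** *There is a choice of $\zeta\ge A$ for which*
$$\mathrm{opt}=\eta,\qquad\mathrm{opt}_H\ge\eta-\epsilon\eta/2,\qquad\eta N\le2B.$$

*Proof* Let $S=\sum_z\min_yF_y(z)$, so that $\mathrm{opt}_H=S/N$. Sets containing a flag contribute nothing to $S$, so $S$ does not depend on $\zeta$.

We claim that $1\le S\le B$. In Case I, this follows from Lemma 8(i). In Case II, the same lemma shows that the switch state $R_3$ contributes between 1 and $e^{72}$. Each of the other 511 states $u$ contributes at most $\min_ye^{a_y(u)}\le1$, by the table and Lemma 6. This proves the claim.

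By Lemma 2, majority votes over the children recover all of $\mathbf H$, except with probability at most
$$ke^{-mb^2/2}\le ke^{-ck\Lambda^2/2}\le ke^{-k(\Lambda+1)}\le\epsilon\eta/2,$$
where we used (5). Consequently,
$$S/N\le\mathrm{opt}\le S/N+\epsilon\eta/2.\tag{9}$$

Suppose first that $\zeta=A$. Then $\sum_\varphi\Phi_y(\varphi)=(1+A/q_y)^{q_y}\le e^A$. In Case I, $N\le2e^{72+A}$. In Case II, $\Lambda\le2\ln(1/\eta)$, so
$$N\le2^{10}e^{A+40KW}=2^{10}e^{A+\Lambda/4}\le2^{10}e^A\eta^{-1/2}.$$
In both cases (5) gives $N\le1/\eta$, and so $\mathrm{opt}\ge\eta$.

As $\zeta\to\infty$, we have $N\to\infty$, so (9) eventually gives $\mathrm{opt}<\eta$. Since opt is continuous in $\zeta$, it equals $\eta$ for some $\zeta\ge A$. For this $\zeta$, (9) gives $S/N\ge\eta-\epsilon\eta/2\ge\eta/2$, and hence $\eta N\le2B$. □

### 5.4 The error of a linear classifier

*Proof of Theorem 1(b)* Take the source given by Lemma 9. Assume for contradiction that $f=\mathrm{sign}(V)$ has error at most $(1+\epsilon)\eta$, where $V=v_0+\sum_{i,j}v_{ij}X_{ij}$. We may assume that some $v_{ij}\ne0$, since even a constant classifier has such a representation.

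Given $\mathbf H=z$, the mean of $V$ is an affine function $g(z)$ with coefficients $g_i=2b\sum_jv_{ij}$. The variance is $s^2=(1-b^2)\sum_{i,j}v_{ij}^2>0$, whatever $z$ is. By Cauchy–Schwarz,
$$\sum_ig_i^2\le\frac{4b^2m}{1-b^2}\,s^2\le8\beta^2ms^2.\tag{10}$$
Put $\tau=s/8$. We will show that
$$\text{at least }k/8\text{ flags }i\text{ have }|g_i|>2^n\tau.\tag{11}$$
Together with (10), this gives $m>k4^n/(4096\beta^2)$, contradicting (8).

Call $|F_+(z)-F_-(z)|$ the *stake* of $z$. If the stake is positive, we say that $z$ *favors* the label $y(z)$, and we call $z$ *secure* if $y(z)g(z)>\tau$. By Lemma 3, on an insecure $z$ the classifier disagrees with $y(z)$ with probability at least $1/40$. Lemmas 1 and 9 therefore give
$$\sum_{z\text{ insecure}}\mathrm{stake}(z)\le40N(\mathrm{er}(f)-\mathrm{opt}_H)\le60N\epsilon\eta\le\frac{A\epsilon}4.\tag{12}$$

**Case I.** By Lemma 8(iii), each test set $x_{j,\sigma,t}$ favors $\sigma$ and has stake at least $A\epsilon$. By (12), it is secure. Lemma 7 now gives $g(x^*)>2^{n+1}\tau$.

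For each negative flag $i$, the set $x^*\cup\{i\}$ favors $-1$. Its stake is $M_-(x^*)\zeta/q_-\ge A\epsilon/q_-$, by Lemma 8(iv). By (12), at least three quarters of these sets are secure. For each secure one, $g(x^*)+g_i<0$, so $g_i<-2^{n+1}\tau$. This proves (11).

**Case II.** We compare each row of the switch with the corresponding column. By (7), for every $x$ and $y$,
$$e^G\mu_{-y}(x)-\mu_y(x)\ge(e^{12W}-1)\mu_y(x)\ge e^{11W}\mu_y(x)\ge A\mu_y(x).\tag{13}$$

*The pair $R_3,C_3$.* For every ladder set $x$, we have $F_y(R_3\cup x)=M_y(x)$. By Lemma 8(iii) and (12), each set $R_3\cup x_{j,\sigma,t}$ favors $\sigma$ and is secure. Applying Lemma 7 to $x\mapsto g(R_3\cup x)$ gives $g(R_3\cup x^*)>2^{n+1}\tau$.

By (13) and Lemma 8(ii) and (iv), the set $C_3\cup x^*$ favors $-1$ and has stake at least
$$e^{11W}\mu_+(x^*)\ge e^W\epsilon^{1/4}\ge A\epsilon.$$
So it is secure, and $g(C_3\cup x^*)<0$. Subtracting,
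$$g(R_3)-g(C_3)>2^{n+1}\tau.\tag{14}$$

*The pair $R_1,C_1$.* Draw $x$ from $\mu_+$, and independently draw a positive flag $i$ uniformly. The set $R_1\cup x\cup\{i\}$ favors $+1$ and has stake at least $A\mu_+(x)/q_+$. By (13), the set $C_1\cup x$ favors $-1$ and has stake at least $A\mu_+(x)$.

By (12), each of these two random sets is insecure with probability at most $1/4$. So both are secure with probability at least $1/2$. Hence, for at least half of the positive flags $i$, some $x$ satisfies $g(R_1\cup x\cup\{i\})>0>g(C_1\cup x)$. For these flags,
$$g_i>g(C_1)-g(R_1).\tag{15}$$

*The pair $R_2,C_2$.* Now draw $x$ from $\mu_-$, and independently draw a negative flag $i$ uniformly. The set $C_2\cup x\cup\{i\}$ favors $-1$ and has stake at least $A\mu_-(x)/q_-$. The set $R_2\cup x$ favors $+1$ and has stake at least $A\mu_-(x)$. As before, for at least half of the negative flags $i$, some $x$ satisfies $g(C_2\cup x\cup\{i\})<0<g(R_2\cup x)$. For these flags,
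$$-g_i>g(C_2)-g(R_2).\tag{16}$$

By (4), the right-hand sides of (15) and (16) add up to $g(R_3)-g(C_3)$. By (14), one of them exceeds $2^n\tau$. Since $q_\pm/2\ge k/8$, this proves (11), and with it the theorem. □

Some condition on $k$ is unavoidable in Theorem 1(b). Every threshold function on $\{-1,1\}^k$, for $k\ge2$, is the sign of an affine function that is nonzero on the cube and has integer coefficients of magnitude $2^{O(k\log k)}$ (Muroga et al. 1961; see Håstad 1994). Use such a representation of $y(\mathbf h)$ in Definition 3. Lemmas 1 and 2 then show that $m=2^{O(k\log k)}\Lambda/\beta^2$ suffices for error $(1+\epsilon)\mathrm{opt}$. So the lower bound fails when $k\log k=o(\log(\Lambda/\epsilon))$, and our condition on $k$ is optimal up to a factor of $O(\log\log(\Lambda/\epsilon))$.

## 6 Some related work

The closest work is that of Bshouty and Long (2012), and we know of no later improvement of (1). The model, the estimates $\hat H_i$ and the comparison with a classifier that sees $\mathbf H$ are theirs. So is the observation that disagreements at small margins are cheap, which Lemma 5 sharpens. They control the weights by perturbing every hidden variable, which is the origin of the $\log k$ in (1). Lemma 4 replaces that step.

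Clipped likelihood ratios go back to the robust tests of Huber (1965). Canonne et al. (2019) analyzed clipped log-likelihood ratios with added noise in the context of private testing. Berend and Kontorovich (2013) and Kontorovich and Avital (2024) estimate the optimal error for conditionally independent experts, which is our $\mathrm{opt}_H$.

Recurrences that force exponentially large weights, like the one in Lemma 7, are classical (Myhill and Kautz 1961; see also Håstad 1994). Taylor and Zwicker (1995) used magic squares and the identity (4) to construct simple games that are not weighted. What we add is a way to embed these devices in a conditionally independent source, so that violating the constraints costs more than $\epsilon\,\mathrm{opt}$. Approximation of threshold functions with small weights, with additive error and mainly under the uniform distribution, was studied by Servedio (2007) and by Diakonikolas and Servedio (2009).

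Similar sources have recently been used to study learning from samples. Cornacchia and Massoulié (2026) analyze two-layer networks trained on noisy copies of a fixed number of hidden bits. Garnier-Brun et al. (2026) use the replica method to describe linear classifiers trained on the leaves of a broadcast tree.

## 7 Conclusion

We have determined, up to a constant factor, how many observed variables each hidden variable must affect in order to guarantee a linear classifier with error $(1+\epsilon)\mathrm{opt}$. The answer is linear in $k$, and quadratic in each of $1/\beta$, $1/\epsilon$ and $\log(1/(\epsilon\,\mathrm{opt}))$. By Theorem 2, the factor $k$ is needed only when some hidden variables treat the classes asymmetrically, as our flags do.

The constants in Theorem 1(b) are very small, and it would be useful to have a construction with realistic ones. The exact order of $m$ for $k$ below $\log(\Lambda/\epsilon)$ remains open. We also do not know whether the loss bound of Theorem 3 is the best possible.
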